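# The polynomial-time sample complexity of sparse trace-ratio discriminant analysis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how many observations a polynomial-time method needs to estimate a trace-ratio discriminant subspace that involves $q$ of $p$ features and has eigengap $\delta$. The numbers of groups and directions are fixed. The groups are sub-Gaussian with a common well-conditioned covariance, and their proportions and overall separation are of constant order. The answer depends on the *visibility* $h$ of the subspace, which measures how far it is from containing a pure noise direction. We give a polynomial-time estimator with squared error of order $q\log p/(n\delta^2)$ once $n\gtrsim\delta^{-2}\min(q^2,q/h^2)\log^4p$. Under the planted clique hypothesis, this sample size is necessary up to logarithmic factors when there are at least two directions, $q^2\ll p\le q^{O(1)}$, $\delta^2\log q\to0$ and $h$ is below a constant. Without a time limit, order $q\log p/\delta^2$ observations suffice. The barrier does not extend to classification. For Gaussian groups and every $h$, a polynomial-time rule asymptotically matches the best classifier based on the true subspace once $n\gg q\log^4p/\delta^2$.

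**KEYWORDS** Computational barrier; high dimensional classification; planted clique; sparsity; subspace estimation; trace ratio

## 1. Introduction

Linear discriminant analysis (LDA) replaces $p$ features, observed in $G$ groups, by $d$ linear combinations that separate the groups. Let $\Sigma_w$ and $\Sigma_b$ be the within-class and between-class covariance matrices. Two measures of separation are in use. The multigroup version of Fisher's criterion [1] is

$$\max_{V\in\mathbb R^{p\times d}}\ \mathrm{Tr}\{(V^T\Sigma_wV)^{-1}V^T\Sigma_bV\},\tag{1}$$

and the trace-ratio criterion is

$$\rho^*=\max_{V^TV=I_d}\ \frac{\mathrm{Tr}(V^T\Sigma_bV)}{\mathrm{Tr}(V^T\Sigma_wV)}.\tag{2}$$

They agree when $d=1$ and generally differ otherwise [2–4].

Suppose that the solution involves only $q\ll p$ features. Fisher's full subspace is spanned by solutions of linear systems, so it can be estimated by convex programs [5,6], with sample sizes of order $q\log p$ [6]. Problem (2) has no such description. Li and Lei [2] brought it to high dimensions through a semidefinite relaxation with $\ell_1$ radius $R$. Their squared error bound is of order $R^2\delta^{-1}\sqrt{\log p/n}$. For evenly spread loadings $R$ is of order $q$, so the bound vanishes only when $n\gg q^4\log p/\delta^2$. Keith-Norambuena and Bekios-Calfa [7] later analysed a plug-in trace-difference estimator for multilabel data.

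More is known about neighbouring problems. The convex relaxations used for sparse principal components, canonical correlations and generalized eigenvectors have guarantees at sample sizes of order $q^2\log p$ [8–11]. Yuan and Zhang [12] analysed the truncated power method from a correlated starting point. Kumar et al. [13] restarted it from every coordinate vector, with fresh samples at each step, and recovered one sparse eigenvector of a general covariance from $q^2\,\mathrm{polylog}(p)$ observations. They also showed that deflation can destroy sparsity. In the spiked identity model, fewer observations suffice when the loadings are very uneven; see Xu et al. [14] and the work reviewed there. In the worst case the quadratic dependence is necessary, assuming hardness of planted clique [10,15,16].

In this paper we ask whether sparse trace-ratio LDA costs $q$ observations, like Fisher's LDA, or $q^2$, like sparse principal component analysis. Both occur, as does every power between them, and one population quantity $h$ governs the transition. For fixed $G$ and $d$, under the conditions of Section 2.1, our results are as follows.

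| Task | Sample size, up to logarithms |
|---|---|
| Estimate the subspace, unlimited time | $q/\delta^2$ |
| Estimate the subspace, polynomial time | $\min(q^2,\ q/h^2)/\delta^2$ |
| Classify as well as the subspace allows, polynomial time, Gaussian groups | at most $q/\delta^2$ |

The lower bounds in the first two rows need $d\ge2$, $p\gg q^2$ and $\delta,h$ below a constant. The second also needs the planted clique hypothesis, $\delta^2\log q\to0$, and $n,p$ polynomial in $q$. The upper bounds allow arbitrary loadings on the $q$ features. They do not assume sparsity of $\Sigma_w$, of the group means or of Fisher's directions.

Section 2 presents the method and the theorems, and Section 3 specifies the algorithm. Section 4 constructs models with prescribed visibility. Section 5 discusses limitations. The proofs are in the appendix.

**Notations**

The pairs $(X_i,Y_i)\in\mathbb R^p\times\{1,\dots,G\}$, $i\le n$, are independent and identically distributed, with $G\ge2$ and $p\ge8$. Let $\pi_y=\mathbb P(Y=y)$, $\mu_y=\mathbb E(X\mid Y=y)$, $\mu=\mathbb EX$, and $\Sigma_w=\mathrm{Cov}(X\mid Y=y)$ for all $y$. The matrix $M\in\mathbb R^{p\times G}$ has columns $\sqrt{\pi_y}(\mu_y-\mu)$, so $\Sigma_b=MM^T$.

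We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the coordinate vectors. Positive constants $C,c$ depend only on $G$, $d$ and the constant $K$ below, and may change from line to line.

## 2. Method and theory

### 2.1. Visibility

Put $A_\rho=\Sigma_b-\rho\Sigma_w$. We use the following characterization of (2).

**Lemma 2.1 ([3]).** *If $\Sigma_w$ is positive definite, then $\rho^*$ is the unique $\rho$ for which the $d$ largest eigenvalues of $A_\rho$ sum to zero. The maximizers of (2) span a leading $d$-dimensional eigenspace of $A_{\rho^*}$.*

Let $A=A_{\rho^*}$ have eigenvalues $a_1\ge\dots\ge a_p$. Denote its leading $d$-dimensional eigenspace by $\mathcal V$, an orthonormal basis by $V$, and the projection by $\Pi=VV^T$. We assume the following, for some $\delta\in(0,1]$ and $K\ge1$.

- **(S1)** $a_d-a_{d+1}\ge\delta$.
- **(S2)** All vectors in $\mathcal V$ are supported on a set $S$ with $|S|\le q\le p$.
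- **(S3)** $\pi_y\ge1/K$, $K^{-1}I\preceq\Sigma_w\preceq KI$, $K^{-1}\le\|\Sigma_b\|\le K$, and $\mathbb E(e^{x^T(X-\mu_y)}\mid Y=y)\le e^{K\|x\|^2}$ for all $x,y$.

Conditions (S1) and (S2) are those of [2], up to a factor $1+\rho^*$ in the gap.

**Definition 2.2.** The *visibility* of $\mathcal V$ is

$$h^*=\min_{x\in\mathcal V,\ \|x\|=1,\ z\in\mathbb R}\ \big(x^T\Sigma_bx+\|\Sigma_wx-zx\|^2\big)^{1/2}.\tag{3}$$

For $h\in[0,1]$, let $\mathcal P(q,\delta,h)$ be the set of distributions satisfying (S1)–(S3) and $h^*\ge h$.

The first term in (3) measures how well $x^TX$ separates the groups. The second, minimized over $z$, measures its within-class covariance with the directions orthogonal to $x$. For Gaussian groups, $h^*=0$ exactly when $\mathcal V$ contains a direction that is jointly independent of the label and all orthogonal directions. Criterion (2) may select such a direction because its variance is small.

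**Remark 2.1.** If $d=1$, then $h^*\ge K^{-3/2}$. Visibility can be of constant order even when $d>\mathrm{rank}(\Sigma_b)$, as Section 4 shows. Definition 2.2 adapts the Hautus test [17] and Eising's distance to uncontrollability [18] for the pair $(\Sigma_w,M)$, restricted to $\mathcal V$.

### 2.2. Estimating the subspace

Split the sample into three equal parts. In each of the first two, pair off observations with equal labels and form the differences $Z=(X-X')/\sqrt2$.

From the first part, let $\hat\Sigma_w$ be the average of the matrices $ZZ^T$, and let $\tilde M$ be the plug-in estimate of $M$ after entrywise soft thresholding. Define

$$\hat A_\rho=\tilde M\tilde M^T-\rho\hat\Sigma_w,\qquad F_\rho(x)=x^T\hat A_\rho x-2\lambda\|x\|_1.\tag{4}$$

For each trial ratio $\rho$ and level $\kappa$ on a grid, we build a matrix $W$ with orthonormal columns, one column at a time. Write $P=I-WW^T$.

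**Search stage**

Let $r=\log p$, and let $s\ge q$ be a working sparsity. Define

$$\psi(y)^2=\min_{x\in\mathbb R^p}\big\{\|x\|^2+s\|y-x\|_r^2\big\},\tag{5}$$

and call the minimizer $\mathcal S(y)$. Using fresh differences $Z_t$ from the second part, iterate

$$x_t=\mathcal S(y_t),\qquad y_{t+1}=y_t+\gamma P\big(\tilde M\tilde M^T-\rho Z_tZ_t^T-\kappa I\big)Px_t.\tag{6}$$

The starting vectors $y_0$ are the columns of $\tilde M$ and the coordinate vectors. The nonzero vectors $Px_t$, normalized, are the candidates for the next column.

This combines Oja's iteration [19] with $\ell_r$ mirror descent [20]. The coordinate starts and the use of fresh samples follow [13]. The shrinkage $\mathcal S$ is never written back into $y_t$, so its bias does not accumulate. This is what gives the sharp joint dependence on $h$ and $\delta$.

**Refinement stage**

Let $w$ be the candidate with the largest value of $F_\rho$. If $F_\rho(w)<\kappa$, stop adding columns. Otherwise put $L=\|\hat A_\rho\|+\lambda\sqrt p+1$ and repeat

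$$u=\arg\min_{W^Tx=0}\Big\{\tfrac12\|x-(\hat A_\rho+LI)w\|^2+\lambda\|x\|_1\Big\},\qquad w^+=u/\|u\|,\tag{7}$$

until the change is small. Append the result to $W$. This is a constrained form of the generalized power method [21].

Section 3 gives the tuning parameters and the rule that selects the final estimate $\hat\Pi$ from the grid. The procedure uses $q$, $\delta$ and $K$, but not $h$.

**Theorem 2.3.** *The estimator $\hat\Pi$ runs in time polynomial in $n$ and $p$. For every distribution in $\mathcal P(q,\delta,h)$, if*

$$n\ge C\,\frac{\min(q^2,\ q/h^2)}{\delta^2}\,\log^4p,\tag{8}$$

*then with probability at least $1-1/p$,*

$$\|\hat\Pi-\Pi\|_F^2\le C\,\frac{q\log p}{n\delta^2}.\tag{9}$$

**Remark 2.2.** After an approximate direction is projected out, the eigenvectors of the remaining matrix may be dense [13]. Our proof works instead with $\mathcal V\cap W^\perp$, which is exactly sparse. The refinement stage makes this space nearly invariant under $A$, so no gaps between $a_1,\dots,a_d$ are needed.

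**Remark 2.3.** The relaxation in [2] degenerates below $q^2$ observations, whatever the visibility. With sample covariances $S_b$ and $S_w$, it seeks a root in $\eta$ of
$$\max\{\langle S_b-\eta(S_b+S_w),H\rangle:\ 0\preceq H\preceq I,\ \mathrm{Tr}H=d,\ \textstyle\sum_{i,j}|H_{ij}|\le R\}.$$
Suppose $d\le n\le\min\{p/2,R^2/(4d^2)\}$. On any $2n$ features, $S_w$ has a null space of dimension at least $n$. Let $H$ be $d/n$ times the projection onto an $n$-dimensional part of it. Then $\sum|H_{ij}|\le2n\|H\|_F=2d\sqrt n\le R$. Hence $\eta=1$ is a root and this $H$ is a maximizer, for any data. With $R$ of order $q$, this covers $n\le cq^2$ when $p\ge 2n$.

### 2.3. Lower bounds

Without a time limit, visibility does not affect the rate. The following benchmark parallels the result for sparse principal subspaces [22]. Here and below, $K_0$ depends only on $G$ and $d$.

**Theorem 2.4.** *(a) If $n\ge Cq\log p/\delta^2$, some estimator satisfies (9) with probability at least $1-1/p$ throughout $\mathcal P(q,\delta,0)$.*

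*(b) Let $d\ge2$, $K\ge K_0$, $q\ge C$, $p\ge q^2$ and $\delta,h\le c$. For every estimator there is a member of $\mathcal P(q,\delta,h)$ with Gaussian groups under which, with probability at least $1/2$,*
$$\|\hat\Pi-\Pi\|_F^2\ge c\min\{1,\ q\log p/(n\delta^2)\}.$$

For polynomial-time methods we use the planted clique hypothesis.

- **(PC)** Let $k=o(\sqrt N)$. Consider testing the random graph $\mathcal G(N,1/2)$ against the same graph with a clique planted on $k$ uniformly chosen vertices. For every sequence of randomized polynomial-time tests, possibly with advice depending on $N$, the sum of the two error probabilities has lower limit at least $1/2$.

**Theorem 2.5.** *Assume (PC), and fix $G\ge2$, $d\ge2$ and $K\ge K_0$. Consider a sequence of parameters with $q\to\infty$, $p/q^2\to\infty$, $n,p\le q^{O(1)}$, $\delta^2\log q\to0$, $0\le h\le c$ and*

$$n\le c\,\frac{\min(q^2,\ q/h^2)}{\delta^2\log q}.\tag{10}$$

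*Along this sequence, no randomized polynomial-time estimator satisfies $\mathbb P(\|\hat\Pi-\Pi\|_F\le1/20)\ge2/3$ for all members of $\mathcal P(q,\delta,h)$ with Gaussian groups.*

The thresholds (8) and (10) agree in $q$, $h$ and $\delta$ up to logarithms. The barrier is already present with two groups and two directions.

**Remark 2.4.** The usual reductions to sparse principal components plant a direction of large variance, whereas (2) favours small within-class variance. Brennan and Bresler [23] planted a direction of small variance using inverse Wishart matrices and a variant of (PC). Our reduction uses ordinary planted clique. It plants a cross-correlation, which creates one direction of each kind, and one guessed clique vertex supplies the required visibility.

### 2.4. Classification

When the search stops early, the missing directions are nearly pure noise. They should therefore matter little for classification. Let $\mathrm{err}(V)$ be the smallest error probability of any classifier based on $V^TX$, with all parameters known.

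For each matrix $W$ on the grid, fit the LDA rule to $W^TX$ using the first part of the sample. Let $\hat g$ be the rule with the fewest errors on the third part.

**Theorem 2.6.** *Suppose the groups are Gaussian, (S1)–(S3) hold, and $n\ge Cq\log^4p/\delta^2$. The classifier $\hat g$ runs in polynomial time and uses at most $d$ directions. With probability at least $1-1/p$, its error on a new observation is at most*
$$\mathrm{err}(V)+C\sqrt{\frac{q\,\delta^{-2}\log^4p+\log n}{n}}.$$

There is no condition on visibility. In particular, in the setting of Theorem 2.5 with $h=0$, when $q\log^4p\ll n\delta^2\ll q^2/\log q$, the subspace cannot be estimated efficiently, yet its classification accuracy can be matched efficiently.

## 3. Algorithms

The threshold for $\tilde M$ is $C_M\sqrt{\log p/n}$. The other parameters are

$$\lambda=C_\lambda\sqrt{\frac{\log p}{n}},\qquad s=\min\Big\{C_sq^2,\ \frac{c_sn\delta^2}{\log^4p}\Big\},\qquad \gamma=\frac{c_\gamma\delta}{s\log^2p},$$
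$$T=\Big\lceil\frac{C_Ts\log^3p}{\delta^2}\Big\rceil,\qquad J=\lceil\log_2(dp^2)\rceil.$$

The grid consists of $\rho\in\lambda\mathbb Z\cap[0,2K^2]$ and $\kappa\in(\delta/4)\mathbb Z\cap[-K^3-1,0]$.

Under the sample size conditions above, each part of the sample yields at least $n/7$ differences. For small $c_s$ we can therefore reserve $J$ disjoint blocks of $T$ differences for each of the $d$ columns. The same blocks serve all grid points and all starting vectors.

> **Algorithm 1. Sparse trace-ratio LDA**
>
> 1. For each grid point $(\rho,\kappa)$, start with $W$ empty. For $j=1,\dots,d$:
>    - Run (6) for $T$ steps from every starting vector, on each block reserved for column $j$.
>    - If no candidate has $F_\rho\ge\kappa$, leave the loop over $j$.
>    - Otherwise iterate (7) from the best candidate until $\|w^+-w\|\le\lambda/(2L)$, and append $w^+$ to $W$.
> 2. Call an output *admissible* if it has $d$ columns and $\sum_iF_\rho(w_i)\ge-C_F\lambda\sqrt q$.
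> 3. Return $\hat\Pi=WW^T$ for an admissible output with the largest $\rho$.

If no output is admissible, or if $L>Cp$, the estimate is arbitrary. The classifier uses all outputs of step 1 for which $W^T\hat\Sigma_wW$ is invertible. An empty output gives the majority rule.

The grid has $O(n)$ points, and Lemma A.2 bounds the number of refinement steps. As is customary for such results [16], we ignore the discretization of real arithmetic and of Gaussian sampling. We also treat the strongly convex programs (5) and (7) as solved exactly. The first defines a 1-Lipschitz proximal map, computable to polynomially many digits, and the second is a quadratic program.

## 4. A family of examples

Let $d\ge2$ and $\delta\le1/4$. Set $a_i=-i/(2d)$ for $1<i<d$, $a_d=-1+\delta$, and $a_1=-\sum_{i=2}^da_i$. Define
$$m=4d^2e_1+e_2+\dots+e_d,\qquad \Sigma_0=mm^T-\sum_{i<d}a_ie_ie_i^T+\sum_{i\ge d}e_ie_i^T.$$

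Take equally likely Gaussian groups with means $t_ym$, where the $t_y$ are equally spaced with average zero and average square one. Choose $\delta'\in[0,1]$ and orthonormal vectors $v,v'$ supported on $\{d,\dots,p\}$, and let

$$\Sigma_b=mm^T,\qquad\Sigma_w=\Sigma_0-\delta vv^T+\delta'v'v'^T.\tag{11}$$

**Proposition 4.1.** *Both $\Sigma_0$ and $\Sigma_w$ are at least $I/(2d)$. Model (11) satisfies (S1), and (S3) for $K\ge K_0$. It has $\rho^*=1$, $\mathcal V=\mathrm{span}(e_1,\dots,e_{d-1},v)$ and $c|v_d|\le h^*\le C|v_d|$.*

Thus one coordinate of $v$ moves the visibility from zero to a constant, while the sparsity bound, the gap and the optimal ratio stay fixed. Both lower bounds are proved within this family.

## 5. Discussion

In the regime of Theorem 2.5, the computational cost of trace-ratio LDA comes from directions that are selected for small variance and are only weakly connected to the group means. Visibility quantifies that connection. Theorem 2.6 shows that the directions which are too weakly connected to be found can be dropped at little cost in classification.

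Several questions remain. Our constants depend on $G$ and $d$, and logarithmic factors separate (8) from (10). The computational lower bound allows $\delta$ to decay logarithmically but does not cover constant $\delta$. The benchmark in Theorem 2.6 is the trace-ratio projection, whose error may exceed the unrestricted Bayes error. Finally, the algorithm was designed for analysis, and we have not tested it numerically.

## References

[1] Fisher RA. The use of multiple measurements in taxonomic problems. Ann Eugen. 1936;7:179–188.

[2] Li Y, Lei J. Sparse subspace linear discriminant analysis. Statistics. 2018;52:782–800.

[3] Guo YF, Li SJ, Yang JY, et al. A generalized Foley–Sammon transform based on generalized Fisher discriminant criterion and its application to face recognition. Pattern Recognit Lett. 2003;24:147–158.

[4] Ferrandi G, Kravchenko IV, Hochstenbach ME, et al. On the trace ratio method and Fisher's discriminant analysis for robust multigroup classification. 2022. arXiv:2211.08120.

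[5] Cai T, Liu W. A direct estimation approach to sparse linear discriminant analysis. J Am Stat Assoc. 2011;106:1566–1577.

[6] Gaynanova I. Prediction and estimation consistency of sparse multi-class penalized optimal scoring. Bernoulli. 2020;26:286–322.

[7] Keith-Norambuena B, Bekios-Calfa J. On the spectral structure and objective equivalence of orthogonal multilabel Fisher discriminants. 2026. arXiv:2605.03283.

[8] Vu VQ, Cho J, Lei J, et al. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. NIPS; 2013.

[9] Wang Z, Lu H, Liu H. Tighten after relax: minimax-optimal sparse PCA in polynomial time. NIPS; 2014.

[10] Gao C, Ma Z, Zhou HH. Sparse CCA: adaptive estimation and computational barriers. Ann Stat. 2017;45:2074–2101.

[11] Tan KM, Wang Z, Liu H, et al. Sparse generalized eigenvalue problem: optimal statistical rates via truncated Rayleigh flow. J R Stat Soc Ser B. 2018;80:1057–1086.

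[12] Yuan XT, Zhang T. Truncated power method for sparse eigenvalue problems. J Mach Learn Res. 2013;14:899–925.

[13] Kumar S, Sarkar P, Tian K, et al. Combinatorial sparse PCA beyond the spiked identity model. 2026. arXiv:2603.02607.

[14] Xu M, Wang J, Eldar YC. Sparse principal component analysis with energy profile dependent sample complexity. 2025. arXiv:2512.15191.

[15] Berthet Q, Rigollet P. Complexity theoretic lower bounds for sparse principal component detection. COLT; 2013.

[16] Brennan M, Bresler G. Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. COLT; 2019.

[17] Hautus MLJ. Controllability and observability conditions of linear autonomous systems. Indag Math. 1969;31:443–448.

[18] Eising R. Between controllable and uncontrollable. Syst Control Lett. 1984;4:263–264.

[19] Oja E. Simplified neuron model as a principal component analyzer. J Math Biol. 1982;15:267–273.

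[20] Nemirovski AS, Yudin DB. Problem complexity and method efficiency in optimization. Wiley; 1983.

[21] Journée M, Nesterov Y, Richtárik P, et al. Generalized power method for sparse principal component analysis. J Mach Learn Res. 2010;11:517–553.

[22] Vu VQ, Lei J. Minimax sparse principal subspace estimation in high dimensions. Ann Stat. 2013;41:2905–2947.

[23] Brennan M, Bresler G. Reducibility and statistical-computational gaps from secret leakage. COLT; 2020.

[24] Loh PL, Wainwright MJ. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. J Mach Learn Res. 2015;16:559–616.

[25] Dümbgen L, van de Geer SA, Veraar MC, et al. Nemirovski's inequalities revisited. Am Math Mon. 2010;117:138–160.

[26] Massart P. Concentration inequalities and model selection. Springer; 2007.

[27] Ma Z, Wu Y. Computational barriers in minimax submatrix detection. Ann Stat. 2015;43:1089–1116.

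## Appendix

Put $\epsilon=\lambda\sqrt q$. Condition (S3) and Lemma 2.1 give $1/(dK^2)\le\rho^*\le K^2$ and $-K^3\le a_d\le0$. The grid therefore contains a *reference point* with
$$\rho^*\le\rho\le\rho^*+\lambda,\qquad a_d-\delta/2\le\kappa\le a_d-\delta/4.$$

Constants are fixed in the order $C_M,C_\lambda,C_F,c_\gamma,C_1,C_2,C_s,C_T,c_s$, where $C_1$ and $C_2$ appear below. The constant in the sample size condition is fixed last. In Theorems 2.3 and 2.6 we may then assume that $s\ge q$ and that $\epsilon/\delta\le\lambda\sqrt s/\delta\le C_\lambda\sqrt{c_s}$ is as small as needed. Lemmas A.1–A.3 use only that $\epsilon/\delta$ is small.

### Sampling error

**Lemma A.1.** *Let $E_\rho=\hat A_\rho-A_\rho$. For some $\tau=C\sqrt{\log p/n}$, the following hold with probability at least $1-p^{-2}$. The entrywise errors of $\tilde M$, of the sample means $\hat\mu_y$ and of the sample proportions $\hat\pi_y$ are at most $\tau$, and $\|\tilde M\|_F\le\|M\|_F$. For all $\rho\in[0,2K^2]$, $x\in\mathbb R^p$ and $v\in\mathcal V$,*

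$$|x^TE_\rho x|\le\tau\|x\|_1\|x\|+\tau^2\|x\|_1^2,\tag{A1}$$
$$|x^TE_\rho v|\le\tau(\|x\|_1+\sqrt q\,\|x\|)\,\|v\|.\tag{A2}$$

*Proof.* Put $\tau_0=\sqrt{\log p/n}$. Since $\|\mu_y-\mu\|\le K$, sub-Gaussian tail bounds show that the proportions, the means and the plug-in estimate of $M$ have entrywise error at most $C_M\tau_0$. Soft thresholding at this level gives $|\tilde M_{jy}|\le|M_{jy}|$, and the entries of $D=\tilde M-M$ are at most $2C_M\tau_0$ in absolute value. The identity

$$\tilde M\tilde M^T-MM^T=MD^T+D\tilde M^T\tag{A3}$$

then gives (A1) and (A2) for the between-class part of $E_\rho$.

Given the labels, the differences $Z$ are independent, centred and sub-Gaussian with covariance $\Sigma_w$. Bernstein's inequality bounds every entry of $(\hat\Sigma_w-\Sigma_w)V$ by $C\tau_0$, which completes (A2).

Bernstein's inequality and a union bound over supports and nets also give
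$$|x^T(\hat\Sigma_w-\Sigma_w)x'|\le C(\tau_0\sqrt k+\tau_0^2k)$$
for all $k\le p$ and all $k$-sparse unit vectors $x,x'$. For general $x\ne0$, take $k=\lceil\|x\|_1^2/\|x\|^2\rceil$ and split $x$ into blocks of $k$ entries in decreasing order of magnitude. The block norms sum to at most $\|x\|+\|x\|_1/\sqrt k\le2\|x\|$. Expanding the quadratic form proves (A1). ∎

We work on this event and set $\lambda=(GK+K^3+6)\tau$. By (A1), $L\le Cp$. If a unit vector $w$ has $F_\rho(w)\ge-K^3-1$, then $\hat A_\rho\preceq\|M\|_F^2I\preceq GKI$ gives $2\lambda\|w\|_1\le GK+K^3+1$. Together with (A1), this yields

$$\tau\|w\|_1\le1/2,\qquad F_\rho(w)\le w^TA_\rho w.\tag{A4}$$

### The refinement stage

**Lemma A.2.** *Iteration (7) does not decrease $F_\rho$ and stops after $O(L^3/\lambda^2)$ steps. Each appended column $w_i$ satisfies*

$$\hat A_\rho w_i=\theta_iw_i+\sum_{l<i}\nu_{il}w_l+\lambda z_i+f_i,\tag{A5}$$

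*where $z_i$ is a subgradient of $\|\cdot\|_1$ at $w_i$, $\|f_i\|\le\lambda$, $f_i\perp w_1,\dots,w_i$, and $\theta_i=F_\rho(w_i)+\lambda\|w_i\|_1$.*

*Proof.* The function $\phi(x)=x^T(\hat A_\rho+LI)w-\lambda\|x\|_1$ is positively homogeneous, and $\phi(w)\ge1$. Since $u$ minimizes $\|x\|^2/2-\phi(x)$, it is nonzero, and $w^+$ maximizes $\phi$ over unit vectors orthogonal to $W$. Hence
$$F_\rho(w^+)-F_\rho(w)=2\{\phi(w^+)-\phi(w)\}+(w^+-w)^T(\hat A_\rho+LI)(w^+-w)\ge\|w^+-w\|^2.$$
The step count follows because $|F_\rho|\le2L$ on the sphere.

The optimality condition for $u$ places $(\hat A_\rho+LI)w-\lambda z$ in the span of $w^+$ and $W$, for a subgradient $z$ at $w^+$. At termination, replacing $w$ by $w^+$ changes this vector by at most $\lambda$ in norm. This gives (A5). Multiplying (A5) by $w_i^T$ identifies $\theta_i$. ∎

The next lemma treats all such near-stationary points with a high objective value, in the spirit of [24].

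**Lemma A.3.** *Fix $C'$. Let $W=(w_1,\dots,w_j)$ be produced at a grid point with $|\rho-\rho^*|\le C'\epsilon$, and suppose $F_\rho(w_i)\ge a_d-\delta/2$ for all $i$. If $\epsilon/\delta$ is small enough, then, with constants depending also on $C'$,*

$$\|w_i\|_1\le2\sqrt q,\qquad\|(I-\Pi)w_i\|\le C\epsilon/\delta,\qquad\|\Pi(A-\theta_iI)w_i\|\le C\epsilon.\tag{A6}$$

*Moreover, $\mathcal V_W=\mathcal V\cap W^\perp$ has dimension $d-j$ and has an orthonormal basis of vectors $v$ satisfying*

$$\|Av-(v^TAv)v\|\le C\epsilon.\tag{A7}$$

*Proof.* We use induction on $i$ and drop that index. Put $u=(I-\Pi)w$ and $t=\|w_{S^c}\|_1$. Since $u=w$ outside $S$,
$$\|w\|_1\le t+\sqrt q,\qquad\|u\|_1\le t+\sqrt q\|u\|,\qquad u^Tz\ge t-\sqrt q\|u\|.$$

For $l<i$, compute $w_l^T\hat A_\rho w$ from (A5) for $w$ and again from (A5) for $w_l$. This gives $\nu_l=\lambda w^Tz_l+w^Tf_l-\lambda w_l^Tz$, so $|\nu_l|\le\lambda t+4\epsilon$. The induction hypothesis also gives $|u^Tw_l|\le C(\epsilon/\delta)\|u\|$.

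By (A4), $\tau\|u\|_1\le1$. Writing $w=u+\Pi w$ and applying (A1) and (A2),
$$|u^T(\hat A_\rho-A)w|\le3\tau t+C\epsilon\|u\|.$$

Now multiply (A5) by $u^T$. Since $u^TAw=u^TAu\le a_{d+1}\|u\|^2$ and $\theta\ge a_{d+1}+\delta/2$,
$$\frac\delta2\|u\|^2+\lambda t\le\Big(3\tau+C\lambda\frac\epsilon\delta\Big)t+C\epsilon\|u\|.$$
The coefficient of $t$ on the right is at most $3\lambda/4$. Therefore $\|u\|\le C\epsilon/\delta$ and $t\le C\sqrt q\,\epsilon/\delta\le\sqrt q$. This proves the first two bounds in (A6), and shows $|\nu_l|\le5\epsilon$. Multiplying (A5) by a unit vector of $\mathcal V$ and using (A2) proves the third.

By (A6), the singular values of $\Pi W$ are at least $1/2$. So $\mathcal V$ is the orthogonal sum of the $j$-dimensional range of $\Pi W$ and $\mathcal V_W$. Choose an orthonormal eigenbasis of the compression of $A$ to $\mathcal V_W$. For a basis vector $v$, the residual $Av-(v^TAv)v$ lies in the range of $\Pi W$. Its inner product with $\Pi w_i$ equals $v^T\Pi(A-\theta_iI)w_i=O(\epsilon)$. This proves (A7). ∎

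### The search stage

**Lemma A.4.** *If $x=\mathcal S(y)$, then*
$$\|x\|\le\psi(y)\le\|y\|,\qquad\|y-x\|_\infty\le\psi(y)/\sqrt s,\qquad\|x\|_1\le e\sqrt s\,\psi(y).$$
*For all vectors $\xi,\xi'$,*
$$\psi(y+\xi+\xi')^2\le\psi(y)^2+2x^T(\xi+\xi')+\|\xi\|^2+sr\|\xi'\|_r^2.$$

*Proof.* The first two statements are immediate from (5). Let $u=y-x$ and $\chi(u)=\|u\|_r^2/2$. Optimality gives $x=s\nabla\chi(u)$. With $r'$ conjugate to $r$, we have $\|\nabla\chi(u)\|_{r'}=\|u\|_r$. Thus $\|x\|_1\le p^{1/r}s\|u\|_r\le e\sqrt s\,\psi(y)$.

For the last statement, use $x+\xi$ as a trial point in (5), together with the inequality
$$\|u+\xi'\|_r^2\le\|u\|_r^2+2\nabla\chi(u)^T\xi'+(r-1)\|\xi'\|_r^2,$$
which holds for $r\ge2$ [25]. ∎

**Lemma A.5.** *At the reference point, condition on the first part of the sample, the labels, and the blocks used for the current columns of $W$. Let $v$ be a basis vector in (A7), and put $\alpha=\max_g|v^Tg|$, the maximum being over the starting vectors. If $\alpha\ge C_1\sqrt{q/s}$, then a run on a fresh block from the maximizing $g$ yields a candidate with $F_\rho\ge\kappa$ with probability at least $1/2$.*

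*Proof.* Write (6) as $y_{t+1}=y_t+\gamma(Bx_t+\xi_t)$, where
$$B=P(\tilde M\tilde M^T-\rho\Sigma_w-\kappa I)P,\qquad\xi_t=-\rho P(Z_tZ_t^T-\Sigma_w)Px_t.$$
Put $\psi_t=\psi(y_t)$, $b=v^TAv-\kappa\in[\delta/4,C]$ and $\Gamma=1+\gamma b$. Let $\sigma$ be the first $t$ with $x_t^TBx_t>\delta\psi_t^2/32$. The idea is that, before time $\sigma$, the overlap $v^Ty_t$ grows like $\Gamma^t$ while $\psi_t$ grows at most like $\Gamma^{t/2}$. This cannot last until time $T$.

*Growth of the norm.* We have $\|B\|\le C$. Given the past, $\xi_t$ is centred. The coordinates of $PZ_t$ are sub-Gaussian, so $\mathbb E\|PZ_t\|_\infty^4\le C\log^2p$. Writing $\mathbb E_t$ for expectation given the past, Cauchy–Schwarz gives
$$\mathbb E_t\|\xi_t\|_r^2\le C\psi_t^2\log p,\qquad\mathbb E_t(v^T\xi_t)^2\le C\psi_t^2.$$
On $\{\sigma>t\}$, Lemma A.4 therefore yields
$$\mathbb E_t\psi_{t+1}^2\le\big(1+\gamma\delta/16+C\gamma^2s\log^2p\big)\psi_t^2\le\Gamma\psi_t^2$$
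for small $c_\gamma$. Since $\psi_0\le\|g\|\le C$,

$$\mathbb E\big[\psi_t^2\,1_{\{\sigma\ge t\}}\big]\le C\Gamma^t.\tag{A8}$$

*Growth of the overlap.* By (A6) and Lemma A.4,
$$\|Px_t\|_1\le\|x_t\|_1+2d\sqrt q\|x_t\|\le C\sqrt s\,\psi_t.$$
Since $Pv=v$, identity (A3) gives
$$Bv-bv=P\{Av-(v^TAv)v-(\rho-\rho^*)\Sigma_wv+MD^Tv\}+PD\tilde M^Tv.$$
The vector in braces has norm at most $C\epsilon$. The columns of $\tilde M$ are starting vectors, so $\|D\tilde M^Tv\|_\infty\le G\tau\alpha$. Taking $C_1\ge1$, we have $\epsilon\le\lambda\sqrt s\,\alpha$, and hence
$$|x_t^T(Bv-bv)|\le C\lambda\sqrt s\,\alpha\psi_t.$$
Also $|v^T(x_t-y_t)|\le\sqrt{q/s}\,\psi_t\le\alpha\psi_t/C_1$. Consequently
$$v^Ty_{t+1}=\Gamma v^Ty_t+\gamma(\Delta_t+v^T\xi_t),\qquad|\Delta_t|\le\omega b\alpha\psi_t,$$
where $\omega=C\lambda\sqrt s/\delta+1/C_1$.

*Comparison.* Solving this recursion shows that, on $\{\sigma\ge T\}$,
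$$\alpha\le\Gamma^{-T}|v^Ty_T|1_{\{\sigma\ge T\}}+\gamma\sum_{t<T}\Gamma^{-t-1}|\Delta_t|1_{\{\sigma>t\}}+\gamma\Big|\sum_{t<T}\Gamma^{-t-1}v^T\xi_t1_{\{\sigma>t\}}\Big|.$$
We bound the three expectations using (A8).

- Since $|v^Ty_T|\le2\psi_T$, the first is at most $C\Gamma^{-T/2}$. This is at most $Cs^{-1/2}$ for large $C_T$, because $s\le C_sp^2$.
- The second is at most $C\omega\alpha\gamma b\sum_t\Gamma^{-t/2}\le C\omega\alpha$.
- The third sum is a martingale, so its contribution is at most $C\gamma(\sum_t\Gamma^{-t})^{1/2}\le C\sqrt{\gamma/b}\le Cs^{-1/2}$.

As $s^{-1/2}\le\alpha/C_1$, the total is at most $\alpha/2$ when $C_1$ is large and $c_s$ is small. Markov's inequality gives $\mathbb P(\sigma\ge T)\le1/2$.

Finally, suppose $\sigma<T$ and put $x=Px_\sigma$, which is nonzero. Apply (A1) to $E_\rho-E_0=-\rho(\hat\Sigma_w-\Sigma_w)$. Then
$$\|x\|^2\{F_\rho(x/\|x\|)-\kappa\}\ge(\delta/32-C\lambda\sqrt s)\,\psi_\sigma^2>0.\qquad∎$$

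**Lemma A.6.** *With probability at least $1-2p^{-2}$, the output $W$ at the reference point satisfies (A6), and $\mathcal V_W$ has an orthonormal basis of vectors $v$ with*

$$\|v\|_\infty+\|M^Tv\|+\min_z\|\Sigma_wv-zv\|\le C_2\sqrt{q/s}.\tag{A9}$$

*Proof.* Every appended column has $F_\rho\ge\kappa\ge a_d-\delta/2$, so Lemma A.3 applies throughout with $C'=1$. By Lemma A.5, the probability that the loop ever stops while some basis vector has $\alpha\ge C_1\sqrt{q/s}$ is at most $d2^{-J}\le p^{-2}$.

Outside this event, each remaining basis vector has $\|v\|_\infty$ and $\|\tilde M^Tv\|_\infty$ at most $C_1\sqrt{q/s}$. We also have $\|D^Tv\|\le C\epsilon$ and $\epsilon\le\sqrt{q/s}$, which bounds $\|M^Tv\|$. For the last term, put $a=v^TAv$ and write
$$\rho^*\Sigma_wv+av=MM^Tv-(Av-av).$$
Then use (A7) and $\rho^*\ge c$. ∎

### Proof of Theorem 2.3

Let $W$ be the reference output. If $\mathcal V_W\ne\{0\}$, take $v$ as in (A9). Since $\|v\|_\infty\ge q^{-1/2}$ and $h^*\ge h$, we obtain $s\le C_2^2\min(q^2,q/h^2)$. Choosing $C_s>C_2^2$ and a large constant in (8) excludes this. So $W$ has $d$ columns.

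We next show that $W$ is admissible. Put $Q=V^TW$ and $\Theta=\mathrm{diag}(\theta_i)$. By (A6), $\|Q^{-1}\|\le2$ and $\|(V^TAV)Q-Q\Theta\|\le C\epsilon$. Since $\mathrm{Tr}(V^TAV)=0$, it follows that $|\mathrm{Tr}\,\Theta|\le C\epsilon$. Also $F_\rho(w_i)\ge\theta_i-2\epsilon$. Thus $W$ is admissible for a suitable $C_F$.

The selected pair $(\hat\rho,\hat W)$ therefore has $\hat\rho\ge\rho^*$. By (A4) and Ky Fan's maximum principle,
$$-C_F\epsilon\le\mathrm{Tr}(\hat W^TA\hat W)-(\hat\rho-\rho^*)d/K\le-(\hat\rho-\rho^*)d/K.$$
So $\hat\rho-\rho^*\le KC_F\epsilon$. In the same way, for each $i$,
$$F_{\hat\rho}(\hat w_i)\ge-C_F\epsilon-\sum_{l\ne i}\hat w_l^TA\hat w_l\ge-C_F\epsilon-\sum_{l<d}a_l=a_d-C_F\epsilon.$$
Lemma A.3 now applies to $\hat W$ with $C'=KC_F$. It gives
$$\|\hat\Pi-\Pi\|_F^2=2\|(I-\Pi)\hat W\|_F^2\le C\epsilon^2/\delta^2.\qquad∎$$

### Proof of Proposition 4.1

Write $x_{-1}$ for $x$ without its first coordinate. Since $3/4\le a_1\le d$, both $x^T\Sigma_0x$ and $x^T\Sigma_wx$ are at least
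$$(m^Tx)^2-dx_1^2+\|x_{-1}\|^2/d.$$
Moreover, $16d^4x_1^2\le2(m^Tx)^2+2d\|x_{-1}\|^2$, so
$$(d+1)x_1^2\le\{(m^Tx)^2+d\|x_{-1}\|^2\}/(4d^2).$$
Both forms are therefore at least $x_1^2+3\|x_{-1}\|^2/(4d)$. The remaining parts of (S3) are immediate.

The matrix $\Sigma_b-\Sigma_w$ has eigenvectors $e_1,\dots,e_{d-1},v$ with eigenvalues $a_1,\dots,a_d$, which sum to zero. Its other eigenvalues are at most $-1$. Lemma 2.1 gives $\rho^*=1$, the stated $\mathcal V$, and (S1).

Let $(x,z)$ attain (3). Then $\|(A+zI)x\|\le Ch^*$. The values $a_1,\dots,a_d$ are at least $1/(2d)$ apart, so at most one is at distance less than $1/(4d)$ from $-z$. Hence $x$ is within $Ch^*$ of one of $\pm e_1,\dots,\pm e_{d-1},\pm v$. It follows that $h^*\ge|m^Tx|\ge|v_d|-Ch^*$, which is the lower bound. Taking $x=v$ and $z=1-\delta$ gives the upper bound. ∎

### Proof of Theorem 2.4

(a) Replace the search stage by global maximization of $F_\rho$ over unit vectors orthogonal to $W$. At the reference point, (A1) shows that every unit $v\in\mathcal V_W$ has $F_\rho(v)\ge a_d-C\epsilon\ge\kappa$. So the loop never stops early. The rest of the proof of Theorem 2.3 applies and needs only that $\epsilon/\delta$ is small.

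(b) The sparse Varshamov–Gilbert bound [26, Lemma 4.10] gives at least $\exp(cq\log p)$ unit vectors $u$ on the coordinates $d+1,\dots,p$, each $(q-d)$-sparse, with mutual distances at least $1/2$. Use (11) with $\delta'=0$ and $v=\sqrt{1-t^2}\,e_d+tu$, where $t\le1/2$.

By Proposition 4.1, these models belong to the class. Their projections are at least $ct$ apart in Frobenius norm. Their covariances are bounded below and differ by at most $C\delta t$ in that norm, so the Kullback–Leibler divergences between samples are at most $Cn\delta^2t^2$. Apply Fano's inequality with $t^2=c\min\{1,q\log p/(n\delta^2)\}$. ∎

### Proof of Theorem 2.5

Suppose such an estimator exists. We may assume $n\ge q$, since $q$ satisfies the bound (10) and extra observations can be discarded. Put $k=q-d$. Choose an even $N\le\min(p-d,q^3)$ with $N/q^2\to\infty$ so slowly that $\delta^2N\log q/q^2\to0$.

Split the $N$ vertices into halves $\mathcal L$ and $\mathcal R$. With probability $1-o(1)$, a planted $k$-clique meets them in sets $\mathcal C_1,\mathcal C_2$ of sizes $k_1,k_2\ge k/3$.

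Our test tries every value of $k_1$ and every vertex $j_0\in\mathcal R$. It rejects only if it finds a clique of size at least $k/3$, so its type I error tends to zero. To bound the type II error, condition on the clique and consider the trial with the correct $k_1$ and with $j_0$ the first vertex of $\mathcal C_2$. Identify $j_0$ with coordinate $d$, and the other vertices with coordinates $d+1,\dots,d+N-1$.

*Step 1: from edges to Gaussians.* This step follows [27]. Let $\mu_0=c/\sqrt{\log q}$. Let $f_0$ be the standard normal density, and let $f_1$ be the $\mathcal N(\mu_0,1)$ density conditioned on $(-\infty,1/(3\mu_0)]$. For small $c$, the conditioning removes mass at most $q^{-3}$, and $f_1\le2f_0$.

For each pair in $\mathcal L\times\mathcal R$, draw from $f_1$ if it is an edge and from $2f_0-f_1$ otherwise. Both densities can be sampled by rejection from $f_0$. Up to total variation $o(1)$, the result is
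$$H=\mu_0 1_{\mathcal C_1}1_{\mathcal C_2}^T+\Xi,$$
where $\Xi$ has independent standard normal entries.

*Step 2: from Gaussians to a labelled sample.* Put $\vartheta=2d\delta$, $b=\vartheta/\sqrt{1-\vartheta}$ and $\beta=Ch\le1/2$. Define the unit vectors
$$u_1=\frac{1_{\mathcal C_1}}{\sqrt{k_1}},\qquad u_2=\beta e_{j_0}+\sqrt{\frac{1-\beta^2}{k_2-1}}\ 1_{\mathcal C_2\setminus\{j_0\}}.$$
Let $\Phi$ be the diagonal matrix on $\mathcal R$ whose entries are
$$\frac{b\beta}{\mu_0\sqrt{k_1}}\ \text{ at }j_0,\qquad\frac{b\sqrt{1-\beta^2}}{\mu_0\sqrt{k_1(k_2-1)}}\ \text{ elsewhere}.$$
The test knows $\Phi$, and $H\Phi=bu_1u_2^T+\Xi\Phi$.

Draw independent standard normal matrices $U_2\in\mathbb R^{\mathcal R\times n}$ and $\Xi'\in\mathbb R^{\mathcal L\times n}$. Bound row $j_0$ of $U_2$ by $C\sqrt n$ and the remaining rows, in operator norm, by $C\sqrt{N+n}$. With probability $1-o(1)$,
$$\|\Phi U_2\|^2\le C\delta^2\log q\,\Big(\frac{h^2n}{q}+\frac{N+n}{q^2}\Big)\le1,$$
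by (10) and the choice of $N$. On this event set
$$U_1=-H\Phi U_2+\Xi'(I_n-U_2^T\Phi^2U_2)^{1/2}.$$

Given $U_2$, the matrix $U_1+bu_1u_2^TU_2$ has independent $\mathcal N(0,I_n)$ rows. So, up to total variation $o(1)$, the columns of $U_1$ stacked on $U_2$ are independent centred Gaussian vectors with covariance
$$I+b^2u_1u_1^T-b(u_1u_2^T+u_2u_1^T)=I-\vartheta vv^T+\frac{\vartheta}{1-\vartheta}v'v'^T.$$
Here $v=(\sqrt{1-\vartheta}\,u_1+u_2)/\sqrt{2-\vartheta}$, and $v'$ is a unit vector orthogonal to $v$ in the span of $u_1,u_2$.

Pad each column to dimension $p$ with independent standard normals and divide by $\sqrt{2d}$. Add an independent $\mathcal N(0,\Sigma_0-I/(2d))$ vector, draw a uniform label $Y$, and add $t_Ym$. The result is a sample from (11) with $\delta'=\delta/(1-\vartheta)$. Its subspace involves at most $q$ features, and $v_d\ge\beta/2$. By Proposition 4.1 it belongs to $\mathcal P(q,\delta,h)$ when the constant in $\beta$ is large enough.

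*Step 3: from the estimate to a clique.* With probability at least $2/3-o(1)$, the estimator returns $\hat\Pi$ within $1/20$ of $\Pi$. The $\mathcal L\times\mathcal L$ block of $\Pi$ is $(a/k_1)1_{\mathcal C_1}1_{\mathcal C_1}^T$, where $a=(1-\vartheta)/(2-\vartheta)\ge1/3$.

Threshold this block of $\hat\Pi$ at $a/(2k_1)$. At most $(1/20)^2(2k_1/a)^2\le0.09k_1^2$ entries are misclassified. Hence some row defines a set $\hat{\mathcal C}$ with $|\hat{\mathcal C}\,\triangle\,\mathcal C_1|\le0.09k_1$.

For every row, the test collects the vertices of $\mathcal L$ with at least $0.8k_1$ neighbours in that row's set, and checks whether they form a large clique. The edges inside $\mathcal L$ have not been used, so they are independent of $\hat\Pi$ given the clique. Each vertex of $\mathcal C_1$ has at least $0.91k_1-1$ neighbours in $\hat{\mathcal C}$. For any other vertex, the count is binomial with at most $1.09k_1$ trials and success probability $1/2$.

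By Hoeffding's inequality, the collected set equals $\mathcal C_1$ except with probability $Ne^{-ck}$. The sum of the two error probabilities is thus at most $1/3+o(1)$. Since $k=o(\sqrt N)$, this contradicts (PC). ∎

### Proof of Theorem 2.6

Put $\zeta=\sqrt{q\log^4p/(n\delta^2)}$, and assume $\mu=0$ by translation. We use two facts. In dimension at most $d$, the total variation distance between Gaussian laws with covariances bounded below is at most a constant times the distance between their parameters, by Pinsker's inequality. Also, the error of a fixed classifier, and hence the Bayes error, changes by at most the total variation distance between two joint laws.

Let $W$ be the reference output and put $U=\Pi W(W^T\Pi W)^{-1/2}$. By (A6), $\|U-W\|\le C\zeta$. Let $U'$ be the basis in Lemma A.6, so that $(U,U')$ is an orthonormal basis of $\mathcal V$.

If $U'$ is nonempty, (A9) forces $s\le C_2^2q^2<C_sq^2$, and hence $\sqrt{q/s}\le C\zeta$. Then (A9) gives
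$$\|U'^T\mu_y\|\le C\zeta,\qquad\|U^T\Sigma_wU'\|\le C\zeta.$$
The law of $(Y,U^TX,U'^TX)$ is therefore within $C\zeta$ of a law that keeps the distribution of $(Y,U^TX)$ and makes the last component independent of it. Whether or not $U'$ is empty, we obtain
$$\mathrm{err}(W)\le\mathrm{err}(U)+C\zeta\le\mathrm{err}(V)+C\zeta.$$

Since $\|w_i\|_1\le2\sqrt q$, Lemma A.1 shows that $\hat\pi_y$, $W^T\hat\mu_y$ and $W^T\hat\Sigma_wW$ have error at most $C\epsilon\le C\zeta$. The fitted rule is the Bayes rule for the fitted law, so its error is at most $\mathrm{err}(W)+C\zeta$.

There are $O(n)$ fitted rules, all independent of the third part of the sample. By Hoeffding's inequality, selecting among them adds at most $C\sqrt{\log(np)/n}$ to the error, except with probability $p^{-2}$. The total failure probability is at most $3p^{-2}\le1/p$. ∎
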